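# Majority Voting Pays for Its Own Exploration: Near-Minimax Ensemble Selection with Task Replay

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge server holds $M$ deep neural networks (DNNs) of equal cost, receives one task per time slot, and learns its label afterwards. It can make only $k\ge3$ DNN calls per slot, yet wants the accuracy of the best committee of $k$ DNNs. With arbitrarily correlated DNNs and calls restricted to the current task, learning can take a number of slots exponential in $k$. We remove this barrier without enlarging the budget. A vote evaluated sequentially in random order often ends one call early, and the saved call can be spent on a stored task. With two stored tasks, this gives regret $O(\sqrt{kMT\log M})$ over $T$ slots against the best plurality committee, with ties counted as errors, on every fixed task sequence. For two classes, odd $k$, and $M$ at least $k$ times a polylogarithm, we show that the minimax regret is $\min\{T,(MT^2)^{1/3},\sqrt{kMT}\}$ up to logarithmic factors. Under these conditions and for $T\le2^k$, the square-root term disappears if the DNNs run in parallel, or if confidence averaging replaces voting. The results concern DNN calls. The selection step itself takes time exponential in $k$.**

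***Index Terms*—Edge computing, ensemble selection, multi-armed bandit, minimax regret**

## I. Introduction

A committee of DNNs can be more accurate than any of its members, but an edge server can run only a few DNNs before a response is due. Bai, Chen, Abdel-Mottaleb, and Xu [1] posed the problem of learning online which committee has the highest *fused* accuracy. They found this objective too hard to analyze and replaced it by the sum of individual accuracies plus a diversity term. Their regret bound is measured against the maximizer of this surrogate and assumes that the diversity term is constant.

This paper returns to the fused accuracy and assumes nothing about dependence among the DNNs. Three difficulties arise.

1) *Interactions.* The quality of a committee may be invisible in all its proper subsets. A learner that observes only the committee it runs may have to try a sizable fraction of all $\binom Mk$ committees.

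2) *A full budget.* Unlike a bandit arm, a DNN can be run on an old input. Running all $M$ DNNs on one stored task, over several slots, evaluates every committee at once. However, the committee being served already uses the whole budget. Taking calls from it costs accuracy, and the usual trade-off gives regret of order $T^{2/3}$.

3) *Adaptivity.* A lower bound must cover learners that stop early, revisit old tasks, and fuse outputs however they like.

The second difficulty can be overcome when the DNNs run one after another, which is one of the two execution schemes described in [1]. Whenever a vote has a winner, a randomized evaluation saves a call with constant probability. These calls suffice to learn at the rate $\sqrt T$. Our contributions, for the model of Section III, are as follows.

- For sequential plurality voting and two-class weighted voting, with ties counted as errors, we obtain regret $O(\sqrt{MT\ln|\Pi|})$ against any finite class $\Pi$ of selection policies, with no extra calls (Theorem 1).
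- We determine the minimax regret up to logarithmic factors in the three replay settings of Table I (Theorem 2). Sequential execution is provably better for learning than parallel execution, and hard voting is easier to learn than confidence averaging.
- If committee accuracies are $\alpha$-Hölder in a $D$-dimensional context, the same voting rules attain the regret exponent $\frac{\alpha+D}{2\alpha+D}$ against the best committee for each context (Corollary 1). The exponent in [1], for the surrogate, is $\frac{2\alpha+D}{3\alpha+D}$.

TABLE I: Minimax regret with $k$ calls per slot, two classes, odd $k$, and $M$ as in Proposition 1 and Theorem 2.

| Fusion rule | Execution | Replay | Regret |
|---|---|---|---|
| Majority | either | no | $\Omega\big(k^{-1}\min\{T,\sqrt{\binom MkT}\}\big)$ |
| Majority | parallel | yes | $\tilde\Theta(\min\{T,(MT^2)^{1/3}\})$ for $T\le2^k$ |
| Confidence averaging | either | yes | $\tilde\Theta(\min\{T,(MT^2)^{1/3}\})$ for $T\le2^k$ |
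| Majority | sequential | yes | $\tilde\Theta(\min\{T,(MT^2)^{1/3},\sqrt{kMT}\})$ |

Earlier work is discussed in Section II and the model in Section III. Section IV gives the algorithm, Section V the lower bounds, and Section VI the conclusions. The longer proofs are in the appendices.

## II. Related Work

### A. Ensemble Selection and Combinatorial Bandits

Chen et al. [2] treat general nonlinear rewards with independent arms. Liu and Etesami [3] learn voting committees whose accuracy is computed from individual accuracies under independence. For dependent arms, Simchowitz, Jamieson, and Recht [4] use a planted parity to show that exhaustive search can be necessary for the best-of-$k$ reward. Han, Wang, and Chen [5] prove regret of order $\sqrt{M^kT}$ for fixed $k$, non-polynomial rewards, and adversarial bandit feedback. Our Proposition 1 adapts the construction of [4] and serves only as a baseline.

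The closest use of stored tasks is by Neoh et al. [6], who count calls in a selection phase before deployment. Their exhaustive baseline finds an $\varepsilon$-optimal committee for a coverage objective with $O(Mk\log M/\varepsilon^2)$ calls. In that setting, learning does not compete with serving for a budget. Running such a phase before serving gives regret of order $T^{2/3}$.

### B. Limited Feedback and Early Stopping

Our algorithm uses importance-weighted exponential weights [7], one sampled round per block [8], and interleaved copies to absorb delay [9]. Parts (b) and (c) of Theorem 1 are direct adaptations of limited-advice and label-efficient prediction [10], [11]. The contrast between $\sqrt T$ and $T^{2/3}$ is familiar from partial monitoring [12].

It is classical that a majority of three bits can be evaluated with $8/3$ expected queries [13], and early stopping is widely used to reduce the cost of ensembles [14], [15]. To our knowledge, the new results here are that such savings suffice for learning at the rate $\sqrt T$, and the lower bounds for learners that can replay tasks.

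## III. System Models

### A. Tasks and Calls

There are $M$ DNNs and $T$ time slots. The task of slot $t$ has a context $\omega_t$, a label $y_t$, and an output $o_t(m)$ for each DNN $m$. The task sequence is arbitrary and may be random, but it is independent of the learner's randomness.

In slot $t$ the learner sees $\omega_t$, makes its calls, predicts $\hat y_t$, and then sees $y_t$. A *call* chooses a DNN $m$ and a slot $\tau\le t$ and returns $o_\tau(m)$. It is a *replay* if $\tau<t$.

Compared with [1], we take one task per slot and DNNs of equal cost, and we permit replay. A replay needs only storage, which [1] also treats as inexpensive.

### B. Implementation Constraints

A committee has $k\ge3$ members. The learner may make at most $b=k+s$ calls in each slot, replays included, where $0\le s\le k$ and $b\le M$. Unused calls do not carry over. The main case is $s=0$.

Under *sequential* execution, each call may depend on all earlier answers. Under *parallel* execution, the calls of a slot are fixed before any of them is answered.

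### C. Utility and Regret

A fusion rule $\mathcal F$ maps $k$ outputs to a class or to an abstention $\bot$, which counts as an error. We consider three rules.

- *Plurality* returns the most frequent class, or $\bot$ if there is a tie. For two classes and odd $k$, this is the *majority* rule.
- A *weighted vote* on outputs $o_i\in\{\pm1\}$ returns the sign of $\sum_iw_io_i$, or $\bot$ if the sum is zero. Here $w_i\ge0$ and $\sum_iw_i=1$.
- *Confidence averaging* on two-class scores $o_i\in[-1,1]$ returns the sign of $\sum_io_i$, or $\bot$ if the sum is zero.

A policy $\pi$ assigns a committee and a fusion rule to each context. Let $u_t(\pi)\in\{0,1\}$ indicate that its fused prediction equals $y_t$. The regret against a finite class $\Pi$ is
$$R(T)=\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(u_t(\pi)-\mathbf 1\{\hat y_t=y_t\}\big).$$
When $\Pi$ consists of the $\binom Mk$ fixed committees with a given rule, we write $R^*(T)$ for the best worst-case regret achievable by any learner.

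## IV. Ensemble Selection via Early Stopping and Replay

### A. Saving a Call

**Definition 1.** A rule $\mathcal F$ is *$\lambda$-thrifty* if it has a randomized sequential evaluation procedure, using at most $k$ calls, with the following property. On every input $o$ with $\mathcal F(o)\ne\bot$, the procedure always returns $\mathcal F(o)$, and it uses at most $k-1$ calls with probability at least $1/\lambda$.

**Lemma 1.** For $k\ge3$, plurality with any number of classes is 3-thrifty, and every weighted vote is 7-thrifty.

*Proof.* For plurality, choose a member $i$ uniformly and call the others. If they have a unique most frequent class, return it. Otherwise call $i$ and apply the rule.

Suppose the full vote has a winner. After one vote is deleted, that class is still among the most frequent, so the answer is correct. If it leads by at least two, $i$ is never called. If it leads by one, at least $(k-1)/2\ge k/3$ members voted for other classes, and choosing any of them saves a call.

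For a weighted vote, choose $i$ with probability $\frac47w_i+\frac3{7k}$ and call the others. Call $i$ only if $|\sum_{l\ne i}w_lo_l|\le w_i$, since otherwise the sign is already determined.

Let $\mu=|\sum_lw_lo_l|>0$. The choices of $i$ that require the last call form the set $V$ of members on the winning side with $w_i\ge\mu/2$. If $|V|\le2$, a uniform member lies outside $V$ with probability at least $1/3$. If $|V|\ge3$, the total weight of $V$ satisfies
$$w(V)\le\frac{1+\mu}2\le\frac12+\frac{w(V)}3,$$
so $w(V)\le3/4$. In both cases $\Pr(i\notin V)\ge1/7$. □

### B. Online Learning with Replay

The algorithm, Replay Ensemble Selection (RES), *skips* each task with probability $\gamma$, meaning that it guesses without calling any DNN on it. Certain slots are *replay slots*, in which $d$ calls go to a stored task. There are three modes.

- **Mode (a).** Committees are evaluated by their thrifty procedures, and $d=1$. A slot is a replay slot if the task is skipped or a call is saved.
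- **Mode (b).** Committees are evaluated in full, $d=s\ge1$, and $\gamma=0$. Every slot is a replay slot.
- **Mode (c).** Committees are evaluated in full, and $d=k$. A slot is a replay slot if the task is skipped.

Each mode respects the budget in every slot. Let $\varphi_t$ be the probability that slot $t$ is a replay slot, given its task and the past. RES can compute $\varphi_t$ once it knows all $M$ outputs on that task.

**Algorithm 1** Replay Ensemble Selection

*Input:* $\Pi$, a mode, $\gamma$, and a learning rate $\eta$. Put $n=\lceil M/d\rceil$. For each epoch $e=1,2,\dots$:

1. Set $p_e(\pi)\propto\exp(\eta\sum_{e'}\hat u_{e'}(\pi))$, summing over the epochs $e'<e$ with the same parity as $e$. Draw $J_e$ uniformly from $\{1,\dots,n\}$.
2. In each slot, skip with probability $\gamma$. Otherwise serve the task with a fresh policy $\pi\sim p_e$.
3. In each replay slot, run the next $d$ DNNs (or all that remain) on the task stored in epoch $e-1$, if $e>1$. In the $J_e$-th replay slot, also store the current task and its label.
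4. End the epoch after its $n$-th replay slot. If $e>1$, all outputs on the task $\tau$ stored in epoch $e-1$ are now known. Set $\hat u_{e-1}(\pi)=n\,u_\tau(\pi)/\varphi_\tau$ for every $\pi$ and discard that task.

### C. Parameter Design and Performance Analysis

**Theorem 1** (Regret of RES)**.** Let $\Lambda=\ln|\Pi|>0$. With the parameters in Appendix A, RES satisfies the following bounds on every task sequence.

(a) Under sequential execution, if every rule used by $\Pi$ is $\lambda$-thrifty, then even for $s=0$,
$$R(T)\le2\sqrt{2(\lambda+1)MT\Lambda}.$$

(b) For any rules, either execution scheme, and $s\ge1$, $\;R(T)\le4\sqrt{MT\Lambda/s}$.

(c) For any rules and either execution scheme, $\;R(T)\le6(MT^2\Lambda/k)^{1/3}$.

*Proof.* See Appendix A. □

For fixed committees $\Lambda\le k\ln M$, so plurality voting has regret at most $6\sqrt{kMT\ln M}$. Contexts can be handled with the hypercube partition used in [1].

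**Corollary 1.** Fix a rule and contexts $\omega_t\in[0,1]^D$. Suppose each committee $S$ is correct in slot $t$ with probability $\mu_S(\omega_t)$, where $|\mu_S(\omega)-\mu_S(\omega')|\le L\|\omega-\omega'\|^\alpha$. Let $s=0$ and $T\ge kM\ln M$. For a $\lambda$-thrifty rule under sequential execution, the regret of RES against $\sum_t\max_S\mu_S(\omega_t)$ is
$$O\Big((kM\ln M)^{\frac\alpha{2\alpha+D}}\,T^{\frac{\alpha+D}{2\alpha+D}}\Big).$$
For any rule under either scheme, it is $O\big((M\ln M)^{\frac\alpha{3\alpha+D}}T^{\frac{2\alpha+D}{3\alpha+D}}\big)$. The constants depend only on $L,\alpha,D,\lambda$.

*Proof.* Let $\Pi$ contain the policies that are constant on each of $h^D$ equal hypercubes. Then $\Lambda\le h^Dk\ln M$. The policy that is optimal at each center loses at most $2L(\sqrt D/h)^\alpha$ per slot. Apply Theorem 1(a) with $h=\lceil(T/(kM\ln M))^{1/(2\alpha+D)}\rceil$, or Theorem 1(c) with $h=\lceil(T/(M\ln M))^{1/(3\alpha+D)}\rceil$. □

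The smoothness assumption here concerns committees, whereas that of [1] concerns single DNNs.

*Complexity analysis:* RES stores at most two tasks. It keeps $O(|\Pi|)$ weights and updates them once per epoch. This bookkeeping makes no DNN calls, but it is exponential in $k$ when $\Pi$ contains all committees.

## V. Performance Limits

In this section there are two classes and $k\ge3$ is odd. All lower bounds hold for i.i.d. tasks without contexts, and for learners that may form their predictions in any way.

### A. Without Replay

**Proposition 1.** Let $M\ge4b$ and $\mathcal N=\binom Mk/\binom bk\ge(M/b)^k$. For the majority rule, every learner that never replays has worst-case regret at least $\frac1{64k}\min\{T,\sqrt{\mathcal NT}\}$.

*Proof.* See Appendix C. □

### B. With Replay

Define
$$\rho(\sigma)=\min\Big\{T,\ (MT^2)^{1/3},\ \sqrt{kMT/\sigma}\Big\},$$
where the last term is omitted if $\sigma=0$.

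**Theorem 2** (Minimax Regret)**.** Consider the following settings:

(i) majority rule, sequential execution, $0\le s\le k$, and $\sigma=s+1$;

(ii) majority rule, parallel execution, $s=\sigma=0$, and $T\le2^k$;

(iii) confidence averaging, either scheme, $s=\sigma=0$, and $T\le2^k$.

Let $r\ge3$ be the least odd integer with $2^r\ge k$ in (i), or with $2^r\ge T$ in (ii) and (iii). There are absolute constants $c,C>0$ such that, whenever $M\ge Ckr^3$,
$$c\,r^{-9}\rho(\sigma)\le R^*(T)\le C\sqrt{\ln M}\,\rho(\sigma).$$
The lower bound allows unlimited storage.

*Proof.* The upper bound follows from Theorem 1 and $R(T)\le T$. For the lower bound, see Appendix B. □

Thus, up to logarithms, early stopping is worth one spare call per slot in the worst case. A restriction on $T$ in (ii) and (iii) is unavoidable, since treating each committee as an arm [7] eventually gives the rate $\sqrt T$.

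The hard instance mixes two kinds of tasks. On the first kind the vote is close, so saving many calls causes errors. On the second kind, small groups of DNNs occasionally deviate from the consensus, and a few hidden tuples then carry a weak signal about the label. Deviations are rare, so a call is informative with probability only about $1/k$. They are also too small to be recognized from the committee's own vote.

## VI. Conclusions

With replay and sequential execution, an edge server can compete with the best voting committee at a square-root rate that is polynomial in $M$ and $k$, whatever the correlations among its DNNs. It needs no more calls per slot than the committee has members. In the regime of Theorem 2, parallel execution and confidence averaging each raise the exponent from $1/2$ to $2/3$.

Our analysis does not cover loading delays or batches that share a committee. Logarithmic gaps remain. For multiclass plurality with random tie-breaking and $s=0$, we do not know whether the square-root bound of Theorem 1(a) holds.

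## Appendix A: Proof of Theorem 1

Condition on the task sequence. Let $e(t)$ be the epoch of slot $t$, and put $\bar u_t=\langle p_{e(t)},u_t\rangle$. Define $\hat u_e$ by the formula in Step 4 even if the horizon ends before it is computed. Put $\hat u_e=0$ if epoch $e$ stores no task.

The index $J_e$ does not affect the course of epoch $e$. Given that course, each of its replay slots is stored with probability $1/n$. Since slot $t$ is a replay slot with conditional probability $\varphi_t$, and $u_t^2=u_t$, we obtain
$$\mathbb E\sum_e\hat u_e(\pi)=\sum_tu_t(\pi),\qquad\mathbb E\sum_e\langle p_e,\hat u_e\rangle=\mathbb E\sum_t\bar u_t,$$
$$\mathbb E\sum_e\langle p_e,\hat u_e^2\rangle=n\,\mathbb E\sum_t\bar u_t/\varphi_t .$$

Suppose that $\eta n\le\varphi_t$ always holds, so that $0\le\eta\hat u_e\le1$. Apply the exponential-weights potential argument, with $\exp(x)\le1+x+x^2$ on $[0,1]$, to the odd and even epochs separately. For every $\pi$, it gives
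$$\sum_e\big(\hat u_e(\pi)-\langle p_e,\hat u_e\rangle\big)\le\frac{2\Lambda}\eta+\eta\sum_e\langle p_e,\hat u_e^2\rangle .$$
The conditional expected reward of RES in slot $t$ is at least $\bar u_t-\gamma$. Therefore
$$R(T)\le\frac{2\Lambda}\eta+\eta n\,\mathbb E\sum_t\frac{\bar u_t}{\varphi_t}+\gamma T.\tag{1}$$

*(a)* A correct committee does not abstain, so $\varphi_t\ge\gamma+(1-\gamma)\bar u_t/\lambda\ge\max\{\gamma,\bar u_t/\lambda\}$. With $n=M$ and $\eta=\gamma/M$, the right side of (1) is at most $2M\Lambda/\gamma+(\lambda+1)\gamma T$. Take $\gamma=\sqrt{2M\Lambda/((\lambda+1)T)}$.

*(b)* Here $\varphi_t=1$, $\gamma=0$, and $n\le2M/s$. Take $\eta=\sqrt{2\Lambda/(nT)}$.

*(c)* Here $\varphi_t=\gamma$ and $n\le2M/k$. Taking $\eta=\gamma^2/n$ and $\gamma=(n\Lambda/T)^{1/3}$ gives $4(n\Lambda T^2)^{1/3}$.

If these choices give $\gamma>1$ or $\eta n>1$, the claimed bound exceeds $T$ and is trivial. □

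## Appendix B: Lower Bound in Theorem 2

We may assume that the learner never makes the same call twice. We regard a parallel learner as a sequential one by ordering its calls. The letters $c,C$ denote positive absolute constants. Write $\beta_n=4^{-n}\binom{2n}n$. This sequence decreases, and $\beta_n\ge1/(2\sqrt n)$ for $n\ge1$.

For an odd number $r$ of independent fair signs $x_i$, conditioning on the first $r-1$ gives
$$\mathbb E\Big[\operatorname{sign}\Big(\sum_ix_i\Big)\prod_ix_i\Big]=(-1)^{(r-1)/2}\beta_{(r-1)/2}.\tag{2}$$

### 1) The instances

Note that $r\le k$. Fix $0<\varepsilon\le1/2$, to be chosen later, and put
$$B=\lfloor k/r\rfloor,\qquad N=\lfloor M/(4k)\rfloor,\qquad q=1/(128kr).$$

Each DNN has one of $k$ *positions*. Choose disjoint *blocks* $I_1,\dots,I_B$ of $r$ positions each. Each block has $N$ disjoint *clusters*, and a cluster contains two DNNs at each position of its block. Each position outside the blocks gets one DNN. All remaining DNNs have position 1 and belong to no cluster.

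A *tuple* consists of $r$ DNNs from one cluster, one at each position, so a block has $N2^r$ tuples. An instance is indexed by $\theta=(\theta_1,\dots,\theta_B)$, where $\theta_j$ is either $\emptyset$ or a tuple of block $j$. The cluster of a nonempty $\theta_j$ is *planted*, and $|\theta|$ is the number of planted clusters.

For $z\in\{\pm1\}^k$, let $\Sigma z=\sum_iz_i$ and define the probability distribution
$$\nu(z)=2^{-k}\,2^{-|\Sigma z|/(2r)}/Z .$$
Tasks are i.i.d. To generate one, draw $z\sim\nu$ and a sign $\zeta$ with
$$\mathbb E[\zeta\mid z]=\tfrac12(-1)^{(r-1)/2}\,\mathbf 1\{\Sigma z=1\}.$$
Then choose one of two types with equal probability.

- *Plain task.* The label is $y=\operatorname{sign}(\Sigma z)$, and every DNN at position $i$ outputs $z_i$.
- *Probe task.* The label $y$ is an independent fair sign. Each cluster is independently *active* with probability $q$. A DNN at position $i$ outside the active clusters outputs $z_i$. Active clusters output independent uniform sign vectors, with one exception. If the cluster of $\theta_j$ is active and $\sum_{i\in I_j}z_i=1$, its outputs have density $1+\varepsilon\zeta y\chi_j$ relative to the uniform law. Here $\chi_j$ is the product of the outputs of $\theta_j$.

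We use two properties of $\nu$. First, changing at most $r$ coordinates of $z$ changes $\nu(z)$ by a factor of at most 2, and the probability of $(z,\zeta)$ by a factor of at most 6. We call this *smoothness*.

Second, the largest point probability of a sum of $k$ fair signs is $\beta_{(k+1)/2}$. Keeping only the terms with $|\Sigma z|=1$ for the lower bound, and summing a geometric series for the upper bound, gives
$$\frac1{2\sqrt k}\le Z\le4r\,2^{-1/(2r)}\beta_{(k+1)/2}.\tag{3}$$
Hence, for every set $V$ of an odd number of positions,
$$\nu\Big(\sum_{i\in V}z_i=1,\ \sum_{i\notin V}z_i=0\Big)\ge\frac{\beta_{(|V|+1)/2}}{4r}.\tag{4}$$

In setting (iii) we mask the votes. For each task, draw $\xi_1,\dots,\xi_{k-1}$ independently and uniformly from $[-A,A]$, where $A=2k^3/\varepsilon$, and put $\xi_k=-\sum_{i<k}\xi_i$. A DNN at position $i$ with vote $o$ reports the score $(o+\xi_i)/(kA)\in[-1,1]$.

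For a committee with one DNN at each position, the masks cancel, so confidence averaging equals majority. Moreover, a learner that sees votes can simulate a learner that sees scores by drawing the masks itself. Every statement below about general learners therefore applies to setting (iii).

### 2) Where regret comes from

Let $S_\theta$ consist of one tuple from each block, namely $\theta_j$ when it is nonempty, and the DNNs at positions outside the blocks. Let $R_\theta$ be the regret against $S_\theta$. Put $\mathrm{err}_t=\Pr_\theta(\hat y_t\ne y_t\mid\text{task }t\text{ is plain})$. Let $H_j$ count the slots in which the cluster of $\theta_j$ is called on the current task, with $H_j=0$ if $\theta_j=\emptyset$.

**Lemma 2.** For every $\theta$,
$$R_\theta\ge\frac12\sum_t\mathrm{err}_t+q\varepsilon\Big(\frac{|\theta|T}{256r^2}-\sum_j\mathbb E_\theta H_j\Big).$$

*Proof.* The committee $S_\theta$ is always correct on plain tasks. Let $f$ be its prediction on a probe task, and consider the $B$ clusters that it uses.

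Suppose exactly one of them is active and that this one is planted. By (2), (4), and the definition of $\zeta$, the conditional mean of $yf$ is at least
$$\frac\varepsilon2\,\beta_{(r-1)/2}\,\frac{\beta_{(r+1)/2}}{4r}\ge\frac\varepsilon{32r^2}.$$
This event has probability at least $|\theta|q(1-Bq)$.

In general, if $a$ planted clusters are active, the law of the outputs given $y$ is within $L^1$ distance $a\varepsilon$ of a law that does not depend on $y$. The conditional mean of $yf$ is then at least $-a\varepsilon$. So the cases with two or more of the $B$ clusters active contribute at least $-|\theta|q\cdot Bq\cdot\varepsilon$, and the remaining cases contribute zero.

Since $Bq\le1/(128r^2)$, we get $\mathbb E[yf\mid\text{probe}]\ge|\theta|q\varepsilon/(64r^2)$. The accuracy of $S_\theta$ is thus at least $\frac34+|\theta|q\varepsilon/(256r^2)$.

To bound the learner's accuracy, generate a probe task in two steps. First draw its outputs with $\varepsilon=0$. Then *mark* each active planted cluster independently with probability $\varepsilon$. In a marked cluster with $\sum_{i\in I_j}z_i=1$, reset one output of $\theta_j$ so that $\chi_j=\zeta y$. This produces the required law.

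On the outputs of the first step, the learner has accuracy $1/2$. Its two runs agree unless it calls a marked cluster. Until a cluster is first called on this task, its activity and mark are independent of everything seen. The learner's accuracy in slot $t$ is therefore at most
$$\frac34-\frac{\mathrm{err}_t}2+q\varepsilon\sum_j\Pr{}_\theta(\text{the cluster of }\theta_j\text{ is called on task }t\text{ in slot }t).$$
Subtract and sum over $t$. □

### 3) Activity is hidden

A call is a *repeat* if another DNN at the same position was called earlier on the same task. A cluster is *exposed* on a task once one of its called DNNs shares a position with another called DNN. Only repeats cause exposure. Each repeat exposes at most two new clusters, both in the block containing its position.

**Lemma 3.** Suppose that at some moment a cluster is not exposed on task $\tau$. Given the learner's history, and given that $\tau$ is a probe task, the cluster is active on $\tau$ with probability at most $10q$.

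*Proof.* Condition also on the learner's random seed, all other tasks, and, for task $\tau$, on $y$, $\zeta$, and the activities of the other clusters. The history is then determined by the outputs observed on $\tau$. Let $V$ be the set of positions at which the cluster has been called. If $V$ is empty, the probability is $q$.

Otherwise, no other DNN at a position in $V$ has been called. In particular, no tuple from another cluster of the same block has been called in full, so no parity bias from such a cluster is visible. Hence the likelihood, given $z$, of the observations outside our cluster does not depend on $z_V$.

Let $o_V$ be the observations inside the cluster. Their likelihood is at most $\frac322^{-|V|}$ if the cluster is active, and is $\mathbf 1\{z_V=o_V\}$ if it is not. By smoothness, overwriting $z_V$ with $o_V$ changes the probability of $(z,\zeta)$ by a factor of at most 6. Summing over $z$ shows that the likelihood ratio in favor of activity is at most 9. The posterior probability is at most $9q/(1-q)\le10q$. □

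### 4) Repeats cost accuracy

Let $U_t$ be the number of distinct positions called on task $t$ during slot $t$. Put $\delta_t=\mathbb E_\theta[k-U_t\mid\text{task }t\text{ is plain}]$.

**Lemma 4.** In settings (i), (ii), and (iii), respectively,
$$\delta_t\le Cr^5+3k\,\mathrm{err}_t,\qquad\delta_t\le8rk\,\mathrm{err}_t,\qquad\delta_t\le2k\,\mathrm{err}_t+\varepsilon .$$

*Proof.* The bounds are linear, so we may fix the learner's seed and the earlier tasks.

*(i)* On a plain task, the learner is a decision tree that reads coordinates of $z$. Extend the tree so that it reads the remaining coordinates after predicting. The map from $z$ to the sequence of answers is a bijection that preserves the sum, so this sequence also has law $\nu$.

Put $x_0=4r\log_2k$. Call $z$ *typical* if $|\Sigma z|\le x_0$ and, for every $\ell$, the sum of the last $\ell$ answers has absolute value at most $\sqrt{8\ell\ln k}$. By (3) and Hoeffding's inequality, the atypical inputs have mass at most $2\sqrt k\,(k^{-2}+2k^{-3})\le2/k$.

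Consider a leaf of the original tree with $\ell\ge\ell_0:=512x_0^2\ln k$ unread coordinates. Say it predicts $+1$; the other case is symmetric. Suppose a typical input at this leaf has $\Sigma z=x>0$, and let $W$ be the sum of its unread coordinates. Put $a=(\ell+W)/2$.

At this leaf, $\binom\ell a$ inputs have sum $x$ and $\binom\ell{a-x}$ have sum $-x$. All of them have the same mass. With $\Delta=|W|/2+x$,
$$\frac{\binom\ell{a-x}}{\binom\ell a}=\prod_{i=0}^{x-1}\frac{a-i}{\ell-a+i+1}\ge\Big(\frac{\ell/2-\Delta}{\ell/2+\Delta}\Big)^x\ge1-\frac{4x\Delta}\ell\ge\frac12 .$$
The inputs with sum $-x$ are misclassified. Summing over $x$ and over these leaves, the correctly classified typical inputs have mass at most $2\,\mathrm{err}_t$. Thus $\Pr(k-U_t\ge\ell_0)\le3\,\mathrm{err}_t+2/k$. Finally, $\ell_0\le Cr^5$ because $r\ge\log_2k$.

*(ii)* The called positions are fixed in advance. Suppose position $i$ is not among them. When the other coordinates sum to zero, the label is $z_i$, and its two values are equally likely given those coordinates. By (4) with $V=\{i\}$, we have $\mathrm{err}_t\ge1/(8r)$.

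*(iii)* Fix a position $i$. Change the $i$-th entry of $z$ to obtain a real vector $z'$ with sum zero, so that $\|z'\|_1\le2k$. The law of $\xi+z'$ is within total variation distance $k/A$ of the law of $\xi$. Hence, for every $z$, the scores outside position $i$ are within distance $k/A$ of one fixed law.

Those scores determine whether $i$ is the smallest uncalled position, and on that event they determine the prediction. The label is a fair sign. So the probability of this event with a correct prediction exceeds its probability with a wrong prediction by at most $2k/A$. Summing over $i$ gives $\Pr(U_t<k)\le2\,\mathrm{err}_t+2k^2/A$. Multiply by $k$. □

**Lemma 5.** The total number $X$ of repeats, including those among replays, satisfies $\mathbb E_\theta X\le2sT+2\sum_t\delta_t$.

*Proof.* Since $X\le\sum_t(b-U_t)$, it suffices to prove $\mathbb E_\theta[b-U_t]\le2s+2\delta_t$. Fix the seed, including any masks, and the earlier tasks. The learner is then a decision tree on task $t$. A *conflict* occurs when two DNNs at one position give different votes.

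We claim that a conflict-free node is reached on a probe task with at most twice its probability on a plain task. Let $Q$ be the set of positions called on the way to the node, and let $o_Q$ be their values. On a plain task, the probability is $\nu(z_Q=o_Q)$.

On a probe task, retain only the first DNN called at each position, and condition on the activities. Suppose $a$ active clusters contain retained DNNs, at a set $V$ of at most $ar$ positions. By smoothness, the probability of the retained answers is at most
$$(3/2)^a\,2^{-|V|}\,\nu(z_{Q\setminus V}=o_{Q\setminus V})\le3^a\,\nu(z_Q=o_Q).$$
Since $\mathbb E\,3^a\le(1+2q)^k\le2$, the claim follows.

Consequently, conflict-free leaves contribute at most $2\delta_t$ to $\mathbb E[k-U_t\mid\text{probe}]$. On a plain task the tree makes at most $s+\delta_t$ repeats in expectation. On a probe task it therefore makes at most $2(s+\delta_t)$ repeats from conflict-free nodes in expectation.

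The first conflict requires that one of these repeats has exposed an active cluster. By Lemma 3, applied just before each repeat, this has probability at most $40q(s+\delta_t)\le(s+\delta_t)/k$. Hence $\mathbb E[k-U_t\mid\text{probe}]\le s+3\delta_t$. Average over the two task types and add $s$. □

### 5) Information requires repeats

Let $X_j$ count the repeats at positions in $I_j$. Let $P_\theta$ be the law of the learner's entire history.

**Lemma 6.** Suppose $\theta_j=\emptyset$. For a tuple $v$ of block $j$, let $\theta^v$ be $\theta$ with $\theta_j$ replaced by $v$. Then
$$\frac1{N2^r}\sum_v\mathrm{KL}(P_\theta\,\|\,P_{\theta^v})\le\frac{q\varepsilon^2}N\Big(\frac{10T}{2^r}+20\,\mathbb E_\theta X_j\Big).$$

*Proof.* Augment the history with the seed and with the type, $z$, $\zeta$, $y$, and activities of every task. This cannot decrease the divergence, and these variables have the same law in both instances.

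Given these variables, the conditional law of an answer can differ only when the call completes $v$ on a task where its cluster is active. Such a call contributes at most $-\frac12\ln(1-\varepsilon^2)\le\varepsilon^2$. By the chain rule, the divergence is at most $\varepsilon^2\mathbb E_\theta Y_v$, where $Y_v$ counts the tasks on which all of $v$ is eventually called and its cluster is active.

We split $\sum_vY_v$ according to whether the cluster is eventually exposed on the task. By Lemma 3, active clusters of block $j$ are exposed at most $20q\,\mathbb E_\theta X_j$ times in expectation. Each such exposure accounts for at most $2^r$ tuples.

A cluster that is never exposed accounts for at most one tuple. On each task, at most one call completes a tuple of block $j$ while leaving its cluster unexposed, because that tuple occupies every position of the block. By Lemma 3, applied just before this call, the cluster is active with probability at most $10q$. Therefore
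$$\sum_v\mathbb E_\theta Y_v\le10qT+20q\,2^r\,\mathbb E_\theta X_j.\qquad\square$$

### 6) Completing the proof

Set $\varepsilon=c_0r^{-5}\rho(\sigma)/T$ for a small absolute constant $c_0$. If some instance has $R_\theta>\varepsilon T$, we are done. Otherwise, Lemma 2 and $H_j\le T$ give $\sum_t\mathrm{err}_t\le3\varepsilon T$ for every $\theta$. By Lemmas 4 and 5, in all three settings,
$$\mathbb E_\theta X\le C(\sigma r^5T+rk\varepsilon T)\quad\text{for every }\theta.\tag{5}$$

Now draw the $\theta_j$ independently, each equal to $\emptyset$ with probability $1/2$ and otherwise to a uniform tuple. Write $\mathbb E$ for expectation under this prior, and $\mathbb E^j$ for expectation given $\theta_j=\emptyset$. For nonnegative variables, $\mathbb E^j\le2\,\mathbb E$.

Let $G_j$ count all calls to clusters of block $j$, so that $\sum_jG_j\le2kT$. When $\theta_j=\emptyset$, the cluster of an independent uniform tuple receives $\mathbb E^jG_j/N$ calls on average. Since $0\le H_j\le T$, Pinsker's inequality, Jensen's inequality, and Lemma 6 give
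$$\mathbb EH_j\le\frac12\Big(\frac{\mathbb E^jG_j}N+T\sqrt{K_j/2}\Big),\qquad K_j=\frac{q\varepsilon^2}N\Big(\frac{10T}{2^r}+20\,\mathbb E^jX_j\Big).$$
With $\bar K=\frac1B\sum_jK_j$, it follows that
$$\sum_j\mathbb EH_j\le\frac{2kT}N+BT\sqrt{\bar K}.\tag{6}$$

We have $\sum_jX_j\le X$, $q/N\le1/(16rM)$, and $B\ge k/(2r)$. Thus (5) yields
$$\bar K\le C\Big(\frac{\varepsilon^2T}{2^rM}+\frac{r^5\varepsilon^2\sigma T}{kM}+\frac{r\varepsilon^3T}M\Big)\le Cc_0^2r^{-5}.$$
For the first term, we used $2^r\ge k$ and $\sigma\ge1$ in setting (i), and $2^r\ge T$ otherwise.

If $c_0$ is small enough and $M\ge Ckr^3$ with $C$ large enough, each term on the right of (6) is at most $BT/(2048r^2)$. Since $\mathbb E|\theta|=B/2$ and $qB\ge1/(256r^2)$, Lemma 2 gives
$$\mathbb ER_\theta\ge\frac{q\varepsilon BT}{1024r^2}\ge c\,r^{-9}\rho(\sigma).$$
Some instance has at least this regret. □

## Appendix C: Proof of Proposition 1

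Put $\beta=\beta_{(k-1)/2}\ge1/(2\sqrt k)$ and $\varepsilon=\frac\beta4\min\{1,\sqrt{\mathcal N/T}\}$. All outputs are independent fair signs. Under $P_0$, the label is an independent fair sign. Under $P_S$, its conditional mean is $(-1)^{(k-1)/2}\varepsilon\prod_{m\in S}o_t(m)$. By (2), committee $S$ has accuracy $(1+\varepsilon\beta)/2$ under $P_S$.

Let $H_S$ count the slots in which all of $S$ is called. In every other slot, the label is fair given the learner's observations. So under $P_S$ the regret is at least $\frac\varepsilon2(\beta T-\mathbb E_SH_S)$. For the same reason, the divergence between the laws of the history satisfies $\mathrm{KL}(P_0\|P_S)\le\varepsilon^2\mathbb E_0H_S$.

We have $\sum_SH_S\le\binom bkT$ and $\mathcal N\ge4^k\ge4/\beta$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_SH_S$ over $S$ is at most
$$T/\mathcal N+\varepsilon T\sqrt{T/(2\mathcal N)}\le\beta T/2 .$$
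Some $S$ therefore forces regret at least $\varepsilon\beta T/4\ge\frac1{64k}\min\{T,\sqrt{\mathcal NT}\}$. □
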